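# Fast and Componentwise Stable Pascal Matrix Products

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an algorithm for multiplying a vector $x$ by a diagonally scaled triangular Pascal matrix $A$ of order $n$. The computed product satisfies $|\hat y-Ax|\le\varepsilon|A||x|$ in every entry. For $p$-bit data with $p\ge\log_2 n$, the accuracy $\varepsilon=3\cdot2^{-p}$ costs $O(n\log\min\{n,p\})$ word operations. This is $O(n\log n)$ at every precision and $O(n\log\log n)$ when $p=O(\log n)$. The algorithm uses comparisons and intermediate numbers of $O(p)$ bits, and we assume that neither overflow nor underflow occurs. For the normalized Pascal matrix, we also attain normwise error $n^{-\beta}$, for any fixed $\beta>0$, in $O(n)$ operations on numbers of $O(\log n)$ bits. As an example, we apply the results to Bézier subdivision.

## 1. Introduction

The lower triangular Pascal matrix can be applied stably in $O(n^2)$ operations, or very unstably in $O(n\log n)$ operations. Potter and Duraiswami [12] found a block recursion for it which takes $O(n\log^2n)$ operations. They gave experimental evidence of its stability and asked whether a stable $O(n\log n)$ algorithm exists.

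We improve both the cost and the guarantee. Our main theorem bounds the error by $\varepsilon|A||x|$, entry by entry. This is the kind of bound that the quadratic algorithm satisfies. It is unaffected by diagonal scaling, so it covers the Pascal matrices, their normalized versions, the Bernstein matrices, and all their transposes and inverses. For any fixed $\delta\in(0,1]$, the algorithm needs
$$(1+\delta)\log_2(1/\varepsilon)+4\log_2n+O(1)$$
bits of precision and an exponent range wide enough to avoid overflow and underflow. Its cost is at most $O(n\log n)$, with a constant independent of $\varepsilon$, and is $O(n\log\log n)$ when $\varepsilon\ge n^{-O(1)}$. If only an inverse polynomial normwise error is required for the normalized Pascal matrix, the cost drops to $O(n)$, which is optimal.

Section 2 fixes notation and the model of arithmetic. Section 3 reviews earlier algorithms, including the closest work, that of van der Hoeven and of Bui. Section 4 develops our algorithm, proves the main theorem, and gives the linear-time variant. Section 5 contains applications.

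## 2. Notation

Indices start at zero. Absolute values and inequalities between vectors or matrices are entrywise. For $j\le i$, put
$$P_{ij}=\binom ij,\qquad Q_{ij}=2^{-i}\binom ij,\qquad \mathcal B^{(t)}_{ij}=\binom ij t^j(1-t)^{i-j}\quad(0<t<1),$$
with zeros above the diagonal. Thus $Q=\mathcal B^{(1/2)}$.

**Definition 1.** A matrix is of *Pascal type* if it equals $D_1PD_2$ or $D_1P^\top D_2$, where $D_1$ and $D_2$ are real and diagonal.

The matrices $P$, $Q$ and $\mathcal B^{(t)}$ are of Pascal type. The class is closed under transposition. It also contains the inverses of its nonsingular members, because $P^{-1}=WPW$ with $W=\operatorname{diag}((-1)^k)$ [7].

Let $h_k=1/k!$ for $k\ge0$ and $h_k=0$ for $k<0$, and let $T=(h_{i-j})$. With $F=\operatorname{diag}(k!)$ and $J$ the reversal matrix,
$$P=FTF^{-1},\qquad P^\top=F^{-1}JTJF.\tag{1}$$
We say that the position $(i,j)$ has *offset* $i-j$ and lies on *antidiagonal* $i+j$.

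We use binary floating point arithmetic with unit roundoff $u$. Each of $+,-,\times,/,\sqrt{\ }$ has relative error at most $u$, and comparisons are exact. Each of these, and each operation on indices, counts as one operation. We assume that overflow and underflow do not occur. Because factorials appear, an implementation would store exponents as separate integers.

**Note (backward error).** The bound $|\hat y-Ax|\le\varepsilon|A||x|$ is equivalent to
$$\hat y=(A+\Delta A)x,\qquad|\Delta A|\le\varepsilon|A|.$$
For the nontrivial direction, take $\Delta A_{ij}=(\hat y-Ax)_i|A_{ij}|\operatorname{sign}(x_j)/(|A||x|)_i$, with $0/0=0$. If $A$ and $x$ are nonnegative, the bound gives every entry of $Ax$ to relative accuracy $\varepsilon$.

## 3. Prior Art

### 3.1 Quadratic, Toeplitz and Recursive Algorithms

Factoring $P$ into nonnegative bidiagonal matrices gives an $O(n^2)$ algorithm with error $O(nu)P|x|$.

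The factorization (1), which goes back to Aho, Steiglitz and Ullman [2], gives an $O(n\log n)$ algorithm through a single FFT convolution. Its rounding errors are amplified enormously. One global rescaling helps only for small $n$: Woźny and Chudy [15] report good results up to about $n=50$, and leave a multiscale version for future research.

The recursion of Potter and Duraiswami [12] alternates convolutions with binomial filters and half-size Pascal products. Its cost is $O(n\log^2n)$, and no error bound is proved for it there.

### 3.2 Algorithms Based on Rescaled Convolutions

Van der Hoeven [10] multiplies floating point polynomials with small *relative Newton error*. This compares the error in coefficient $i$ with $\max_j\bar a_j\bar b_{i-j}$, where bars denote least log-concave majorants of the absolute values. Bui [6] recently gave a simpler algorithm with the same bounds. For coefficients occupying $O(1)$ words, both take $O(n\log n)$ time.

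These results apply to (1). For $a_j=x_j/j!$ we have $\bar a_j\le\|x\|_\infty/j!$, so they give $Qx$ with an error that is small relative to $\|x\|_\infty$. The normwise form of the question in [12] therefore already follows from [10], and this is the bound to beat.

A Newton error bound is not a componentwise bound. If $x=e_0+Xe_{n-1}$, then $(P|x|)_i=1$ for $0<i<n-1$, while the Newton bound in those rows tends to infinity with $X$.

Several of our ingredients are borrowed. Covering the significant terms by rectangles appears in [10, 6] and in Bringmann and Cassis [5]. Rescaling by geometric sequences appears in [10, 6] and in Wilson and Keich [14]. Imbach and Moroz [11] use related ideas for polynomial evaluation. We also use matrix searching [1], pruned FFTs [13], and truncated Fourier expansions of the kernel as in the fast Gauss transform [8].

Two things are new here. We choose the rectangles from the true row maxima, without passing to a majorant, and this gives the componentwise bound. We also show that each rectangle away from the diagonal needs only $O(\log(n/\varepsilon))$ frequencies, and this takes the cost below $n\log n$.

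## 4. Tiled Algorithms

Fix $\delta\in(0,1]$. Implied constants may depend on $\delta$ and on nothing else. Let $n\ge2$ be a power of two, let $0<\varepsilon\le1/2$, and assume
$$u\le\frac{\varepsilon^{1+\delta}}{Cn^4}\tag{2}$$
for a sufficiently large constant $C=C(\delta)$.

Let $\Lambda$ be the largest power of two not exceeding $\max\{1,\frac\delta3\ln\frac n\varepsilon\}$. We regard $\Lambda$ and $4^\Lambda$ as supplied along with $n$ and $\varepsilon$. Put $\rho=\lceil6/\delta\rceil+5$ and $L=\rho\Lambda$, and let $K$ be the least power of two with $K\ge32\rho$. Then $\rho$ and $K$ are constants, and
$$ne^{-L}\le e^{-5}\varepsilon,\qquad16^\Lambda\le16(n/\varepsilon)^\delta.\tag{3}$$

By (1), the task is to compute $Ta$ for a given vector $a$. We measure the error against $\mu=Tw$, where $w\ge|a|$ is a given floating point vector. The main theorem uses $w=|a|$.

### 4.1 Locating the Significant Terms

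Let $\tau_{ij}=w_jh_{i-j}$. For $i<i'$ and $j<j'\le i$, cancelling factorials gives
$$\tau_{ij'}\tau_{i'j}=X\,\tau_{ij}\tau_{i'j'},\qquad X=\prod_{r=1}^{j'-j}\Bigl(1-\frac{i'-i}{i'-j'+r}\Bigr)\le1-\frac1n.\tag{4}$$

After tabulating $h$, we can evaluate any $\tau_{ij}$ with one multiplication. The computed value $\hat\tau_{ij}$ has relative error $O(nu)$. Since $n^2u$ is small, (4) implies $\hat\tau_{ij'}\hat\tau_{i'j}\le\hat\tau_{ij}\hat\tau_{i'j'}$ for the same indices. Consequently, for all $i<i'$ and $j<j'$,
$$\hat\tau_{ij}<\hat\tau_{ij'}\implies\hat\tau_{i'j}<\hat\tau_{i'j'}.$$
Indeed, the premise forces $j'\le i$ and $w_{j'}>0$. The conclusion is then immediate if $w_j=0$, and follows by division otherwise.

A matrix with this property is called totally monotone. Aggarwal, Klawe, Moran, Shor and Wilber [1] showed that the leftmost row maxima of such an $n\times n$ matrix can be found with $O(n)$ entry evaluations and operations. Let $\varphi(i)$ be the column of the leftmost maximum in row $i$. Then $\varphi$ is nondecreasing, $\varphi(i)\le i$, and
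$$\tau_{ij}\le2\tau_{i,\varphi(i)}\quad\text{for all }j.\tag{5}$$

**Definition 2.** The *staircase* is the lattice path from $(0,0)$ to $(n-1,n-1)$ which occupies columns $\varphi(i-1),\dots,\varphi(i)$ of row $i$. Here $\varphi(-1)=0$, and in the last row the path continues to column $n-1$. It has exactly one point $(i_s,j_s)$ on each antidiagonal $s$. We write $\kappa_s=i_s-j_s$.

Note that $\kappa_s\ge0$ and $|\kappa_s-\kappa_{s'}|\le|s-s'|$.

**Lemma 3.** *Let $j\le i$, $k=i-j$, $s=i+j$ and $d=|k-\kappa_s|/2$. If $d\ge2$, then*
$$\tau_{ij}\le2\exp\Bigl(-\frac{d(d-1)}{k+2d}\Bigr)\mu_i.$$

*Proof.* We may assume $w_j>0$. The point $(i_s,j_s)$ is either $(i-d,j+d)$ or $(i+d,j-d)$.

In the first case, put $i'=i-d$ and $j'=\varphi(i')\ge j+d$. Apply (4) to rows $i'<i$ and columns $j<j'$. The product $X$ has at least $d$ factors, each at most $1-d/k$.

In the second case, put $i'=i+d-1$ and $j'=\varphi(i')\le j-d$. Apply (4) to rows $i<i'$ and columns $j'<j$. The first $d$ factors of $X$ are each at most $1-(d-1)/(k+2d)$.

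In both cases $X\le\exp(-d(d-1)/(k+2d))$. By (5), also $\tau_{i'j'}>0$ and
$$\tau_{ij}\tau_{i'j'}=X\tau_{i'j}\tau_{ij'}\le2X\tau_{i'j'}\tau_{ij'}.$$
Divide by $\tau_{i'j'}$ and use $\tau_{ij'}\le\mu_i$. ∎

We next partition the lower triangle, independently of the data. If $\Lambda\ge n$, the whole matrix is a single *diagonal tile*, of side $q=n$. Suppose that $\Lambda<n$.

A *dyadic square* is a set $[i_0,i_0+q)\times[j_0,j_0+q)$ of matrix positions, where $q\ge\Lambda$ is a power of two dividing $i_0$ and $j_0$. Its *central offset* is $c=i_0-j_0$. We call it *admissible* if $c\ge q^2/\Lambda$.

**Definition 4.** The *diagonal tiles* are the dyadic squares with $q=\Lambda$ and $c=0$. The *off-diagonal tiles* are the maximal admissible squares.

Every square of side $\Lambda$ with $c>0$ is admissible, so the tiles are disjoint and cover the lower triangle. The central offset of a square of side $q$ differs from that of its parent by at most $q$. Hence the children of an admissible square are admissible, and an admissible square is a tile exactly when its parent is not admissible. The central offset of such a parent is a multiple of $2q$ less than $4q^2/\Lambda$. Therefore every off-diagonal tile satisfies
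$$q\le q^2/\Lambda\le c\le4q^2/\Lambda-q.\tag{6}$$
In particular, all offsets in any tile of side $q$ are less than $4q^2/\Lambda$.

We *keep* a tile if
$$|\kappa_{s^*}-c|\le Kq,\qquad s^*=i_0+j_0+q-1,$$
and *discard* it otherwise. When $\Lambda\ge n$, the single tile is kept.

**Lemma 5.**

1. *The terms of row $i$ in discarded tiles have total absolute value at most $2ne^{-L}\mu_i$.*
2. *Each antidiagonal meets $O(1)$ kept tiles, and the sides of the kept tiles sum to $O(n)$.*
3. *Given the staircase, the kept tiles can be listed in $O(n)$ operations.*

*Proof.* We may assume $\Lambda<n$. A position in a tile has $|k-c|<q$ and $|s-s^*|<q$.

If the tile is discarded, then $|k-\kappa_s|>(K-2)q$, so $d>Kq/4$ in Lemma 3. Since $k<4q^2/\Lambda$,
$$\frac{d(d-1)}{k+2d}\ge\min\Bigl\{\frac{d^2}{4k},\frac d8\Bigr\}\ge\min\Bigl\{\frac{K^2\Lambda}{256},\frac{K\Lambda}{32}\Bigr\}\ge L.$$
This proves (1).

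If a kept tile meets antidiagonal $s$, then
$$|\kappa_s-c|\le(K+1)q.\tag{7}$$
For given $s$ and $q$, there are thus at most $2K+3$ choices of $c$ and two choices of $i_0+j_0$. Only $O(1)$ sides satisfy $q<2(K+1)\Lambda$. For any larger side, (6) and (7) give
$$\frac{q^2}{2\Lambda}\le\kappa_s\le\frac{9q^2}{2\Lambda},$$
which holds for at most two powers of two. So each antidiagonal meets $O(1)$ kept tiles. A tile of side $q$ meets at least $q$ of the $2n-1$ antidiagonals, and (2) follows.

For (3), run through each side $q$, the fewer than $2n/q$ values of $i_0+j_0$, and the at most $2K+1$ values of $c$ that pass the test. Deciding whether a candidate is a tile takes constant time. ∎

### 4.2 Applying a Tile

Let $2\le M\le N\le Kn$ be powers of two, and let $\omega=\exp(2\pi\sqrt{-1}/N)$. For a vector $v$ indexed modulo $N$, write $\tilde v_m=\sum_rv_r\omega^{-mr}$. Define the filtered convolution
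$$(\gamma*_Mb)_r=\frac1N\sum_{-M/2\le m<M/2}\tilde\gamma_m\tilde b_m\omega^{mr}.$$
When $M=N$, this is cyclic convolution. We always retain the real part of the computed result, which cannot increase its distance from a real target.

We tabulate the roots of unity of order $Kn$ once. The recurrences
$$\cos\frac\theta2=\sqrt{\frac{1+\cos\theta}2},\qquad\sin\frac\theta2=\frac{\sin\theta}{2\cos(\theta/2)},$$
started at $\theta=\pi/2$, give a primitive root with error $O(u)$. Repeated multiplication then gives all the roots with error $O(nu)$, in $O(n)$ operations.

**Lemma 6.** *The vector $\gamma*_Mb$ can be computed in $O(N\log M)$ operations, with error $O(n^2u)\|\gamma\|_1\|b\|_1$ in each entry. This remains true if the entries of $\gamma$ and $b$ carry relative errors $O(nu)$.*

*Proof.* We use the transform decomposition of [13]:
$$\tilde v_m=\sum_{r_1<N/M}\omega^{-mr_1}\sum_{r_2<M}v_{r_1+(N/M)r_2}\,(\omega^{N/M})^{-mr_2}.$$
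The $M$ required coefficients cost $N/M$ radix-two FFTs of length $M$ and $O(N)$ further operations. The transposed arrangement performs the final synthesis.

In each of the three transforms, exactly one path joins a given input to a given output, and its weight has modulus one. Complex addition and multiplication have relative error $O(u)$ [9, Lemma 3.5]. A computed output is therefore a sum of terms
$$N^{-1}\gamma_{r''}b_{r'}\,\omega^{m(r-r'-r'')}(1+\theta),$$
one for each triple $(m,r',r'')$. Each term has passed through $O(n)$ roundings and $O(\log n)$ tabulated roots, so $|\theta|=O(n^2u)$. Summing the absolute errors proves the bound. ∎

For a tile $S$, let $\mu_i^S=\sum_{j:(i,j)\in S}|a_j|h_{i-j}$. These quantities satisfy $\sum_S\mu_i^S\le\mu_i$.

**Lemma 7.** *The contribution of an off-diagonal tile $S$ of side $q$ can be computed in $O(q\log2\Lambda)$ operations. The error in row $i$ is at most*
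$$\bigl(12ne^{-L}+O(n^3e^\Lambda u)\bigr)\mu_i^S.$$

*Proof.* Introduce the rescaled Poisson weights $g_k=c^{k-c}c!\,h_k$, and put $b_{r'}=c^{r'}a_{j_0+r'}$ for $0\le r'<q$. The contribution to row $i_0+r$ is
$$h_c\,c^{-r}\sum_{r'<q}g_{c+r-r'}\,b_{r'}.\tag{8}$$
For $\nu\ge0$,
$$g_{c+\nu}=\prod_{r=1}^\nu\frac c{c+r},\qquad g_{c-\nu}=\prod_{r=0}^{\nu-1}\Bigl(1-\frac rc\Bigr).\tag{9}$$

*The kernel is nearly flat on the tile.* All $g_k$ are at most $1$. For $0\le\nu<q\le c$, we have $\ln g_{c+\nu}\ge-\nu(\nu+1)/(2c)$ and
$$\ln g_{c-\nu}\ge\int_0^\nu\ln\Bigl(1-\frac zc\Bigr)dz=-\nu-(c-\nu)\ln\Bigl(1-\frac\nu c\Bigr)\ge-\frac{\nu^2}c.$$
By (6), it follows that
$$e^{-\Lambda}\le g_k\le1\qquad(|k-c|<q).\tag{10}$$

Take $N=Kq$ and $M=\min\{N,K^2\Lambda\}$. Let $\gamma_\nu=g_{c+\nu}$ for $-N/2\le\nu<N/2$, and pad $b$ with zeros. The sum in (8) equals $(\gamma*_Nb)_r$. We compute $(\gamma*_Mb)_r$ in its place.

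*The omitted frequencies are small.* Let $\nu\ge N/2$. Then (6) gives
$$\frac\nu{c+\nu}\ge\frac{K\Lambda}{8q+K\Lambda}\ge\frac\Lambda{2q},$$
and (9) gives
$$g_{c\pm\nu}\le\exp\Bigl(-\frac{\nu^2}{4(c+\nu)}\Bigr)\le\exp\Bigl(-\frac{\nu\Lambda}{8q}\Bigr).$$
Summing the geometric series and using $q\le n/2$, we get
$$\sum_{|\nu|\ge N/2}g_{c+\nu}\le2\Bigl(1+\frac{8q}\Lambda\Bigr)e^{-K\Lambda/16}\le9ne^{-2L}.$$

The full Fourier series is an exponential series. For $|m|\le N/2$,
$$\Bigl|\sum_{k\ge0}g_k\omega^{-m(k-c)}\Bigr|=\frac{c!\,e^c}{c^c}\,e^{-c(1-\cos(2\pi m/N))}\le e\sqrt c\;e^{-8cm^2/N^2}.$$
If a frequency $m$ is omitted, then $M=K^2\Lambda$ and $|m|\ge M/2$. Hence $8cm^2/N^2\ge2K^2\Lambda\ge2L$, and so $|\tilde\gamma_m|\le12ne^{-2L}$.

Filtering therefore changes each kernel entry by at most $12ne^{-2L}$. On the tile, this is at most $12ne^{-L}g_k$ by (10).

*Rounding and cost.* The vectors $\gamma$ and $b$ and the factors $h_cc^{-r}$ are generated in $O(N)$ operations, with relative errors $O(nu)$. We have $\|\gamma\|_1\le N=O(n)$. By (10),
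$$\|b\|_1\le e^\Lambda\sum_{r'}g_{c+r-r'}|b_{r'}|.$$
Lemma 6 now gives the stated cost and rounding error. ∎

A diagonal tile needs more care, because an FFT would let a large entry $a_j$ contaminate the rows $i<j$, to which it does not contribute.

**Lemma 8.** *The contribution of a diagonal tile $S$ of side $q$ can be computed in $O(q\log2q)$ operations. The error in row $i$ is at most*
$$\bigl(e^{-L}+O(n^316^\Lambda u)\bigr)\mu_i^S.$$

*Proof.* Use indices local to the tile. Put $g_k=q^k/k!$ for $0\le k<q$, and $b_j=q^ja_j$. Then $g_k\ge1$ and $\sum_kg_k\le e^q\le e^\Lambda$. The required output is $q^{-i}\sum_{j\le i}g_{i-j}b_j$.

The two scalings contribute an error $O(nu)\mu_i^S$, so we may treat the computed $b$ as exact. Let $m_i=\max_{j\le i}|b_j|$. Since $m_i\le\sum_{j\le i}g_{i-j}|b_j|$, it suffices to bound the error in the sum relative to $m_i$.

Set $\sigma_1=0$. Let $\sigma_{\alpha+1}$ be the first index $i$ with $m_i>4^\Lambda m_{\sigma_\alpha}$, or $q$ if there is none. This divides the indices into runs $R_\alpha=[\sigma_\alpha,\sigma_{\alpha+1})$. For the rows in $R_\alpha$, we use only the columns in the window
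$$R_{\alpha-\rho-1}\cup\dots\cup R_\alpha,$$
ignoring runs with index less than $1$. We evaluate these rows by one zero-padded convolution of length proportional to the window, using Lemma 6 with $M=N$. Each run lies in at most $\rho+2$ windows, which gives the stated cost.

Let $i\in R_\alpha$. A column $j$ to the left of the window has $|b_j|\le4^{-(\rho+1)\Lambda}m_i$. The omitted terms therefore total at most
$$e^\Lambda4^{-(\rho+1)\Lambda}m_i\le e^{-L}m_i.$$
Every column in the window, including those with $j>i$, has $|b_j|\le4^\Lambda m_i$. By Lemma 6, the rounding error is
$$O(n^2u)\,e^\Lambda q\,4^\Lambda m_i=O(n^316^\Lambda u)\,m_i.$$
This proves the lemma. ∎

### 4.3 The Main Theorem

**Algorithm 1.** Compute $\hat z\approx Ta$, given $w\ge|a|$.

1. Tabulate $h$ and the roots of unity.
2. Find the row maxima of $(\hat\tau_{ij})$ and form the staircase.
3. List the kept tiles.
4. Apply each kept tile by Lemma 7 or Lemma 8, and add the contributions.

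Steps 1–3 cost $O(n)$. By Lemmas 5, 7 and 8, step 4 costs $O(n\log(2\min\{n,\Lambda\}))$.

Each row receives at most $n$ contributions, so adding them causes an error $O(nu)\mu_i$. The same three lemmas, followed by (2) and (3), give
$$|\hat z-Ta|\le\bigl(14ne^{-L}+O(n^316^\Lambda u)\bigr)Tw\le\frac\varepsilon4\,Tw.\tag{11}$$

**Theorem 9 (Main theorem).** *Fix $\delta\in(0,1]$. There is a constant $C$ with the following property. Let $n\ge2$ and $0<\varepsilon\le1/2$, and suppose that $u\le\varepsilon^{1+\delta}/(Cn^4)$. Let $A$ be an $n\times n$ matrix of Pascal type whose diagonal factors are given to relative accuracy $O(nu)$. In the arithmetic of Section 2, for every floating point vector $x$, one can compute $\hat y$ with*
$$|\hat y-Ax|\le\varepsilon|A||x|$$
*in*
$$O\bigl(n\log(2+\min\{n,\log(n/\varepsilon)\})\bigr)$$
*operations. The implied constant is independent of $n$, $\varepsilon$, $u$, $A$ and $x$.*

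*Proof.* Pad with zeros so that $n$ is a power of two. By (1), $A$ equals $E_1TE_2$ or $E_1JTJE_2$ with $E_1,E_2$ diagonal. Correspondingly, $|A|$ equals $|E_1|T|E_2|$ or $|E_1|JTJ|E_2|$.

Form $a=E_2x$ or $a=JE_2x$, and run Algorithm 1 with $w=|a|$. Then apply $E_1$ or $E_1J$. The scalings take $O(n)$ operations and have relative errors $O(nu)$. By (11), the total error is at most $(\varepsilon/4+O(nu))|A||x|\le\varepsilon|A||x|$. ∎

The extra precision in Theorem 9 costs only a constant factor.

**Corollary 10.** *Let the data be $p$-bit floating point numbers, where $p\ge\max\{2,\log_2n\}$. Suppose that the operations of Section 2 take unit time on $p$-bit words, and that exponents fit in $O(1)$ words. Then a $p$-bit vector $\hat y$ with*
$$|\hat y-Ax|\le3\cdot2^{-p}|A||x|$$
*can be computed in $O(n\log\min\{n,p\})$ word operations, with an absolute constant.*

*Proof.* Take $\delta=1$ and $\varepsilon=2^{-p}$. Then (2) holds for significands of $6p+O(1)$ bits. An operation on such numbers costs $O(1)$ word operations by classical multiword arithmetic [4]. Round the result to $p$ bits. ∎

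The recursion of [12] is exact in exact arithmetic, while Algorithm 1 has a truncation error. A safeguard restores exactness within $O(n\log n)$ operations.

**Corollary 11.** *Under the hypotheses of Theorem 9, with a larger $C$, there is an $O(n\log n)$ algorithm which satisfies the same error bound and returns $Ax$ exactly when $u=0$.*

*Proof.* Put $\varepsilon'=\varepsilon/8$ and $v=|A||x|$. Theorem 9 gives $y'$ and $v'$ with $|y'-Ax|\le\varepsilon'v$ and $|v'-v|\le\varepsilon'v$. Also compute $Ax$ from (1) by one unfiltered FFT convolution, and call the result $y''$. Return the entrywise median of
$$y'-2\varepsilon'v',\qquad y'',\qquad y'+2\varepsilon'v'.$$
If $u=0$, then $y''=Ax$ lies between the other two vectors, so it is returned. In general the median lies between those two vectors, so its error is at most $(4\varepsilon'+O(u))v\le\varepsilon v$. ∎

The vector $y''$ serves only to make the algorithm exact when $u=0$. It adds nothing to the floating point guarantee.

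### 4.4 Linear Time

The experiments in [12] measure errors in the maximum norm. For a bound relative to $\|x\|_\infty$, we may choose $w$ so that the staircase stays away from the diagonal. Almost all of the work is then done in large tiles, where the FFT can be avoided.

**Theorem 12.** *Fix $t\in(0,1)$ and $\beta>0$, and let $A$ be $\mathcal B^{(t)}$ or its transpose. There is a constant $C=C(t,\beta)$ such that, if $u\le n^{-2\beta-4}/C$, one can compute $\hat y$ with*
$$\|\hat y-Ax\|_\infty\le n^{-\beta}\|x\|_\infty$$
*in $O(n)$ operations. The implied constant depends only on $t$ and $\beta$. In particular, this holds for $Q$ and $Q^\top$.*

*Proof.* In this proof constants may depend on $t$ and $\beta$. We may assume that $x\ne0$ and, after padding, that $n$ is a large power of two. For the error analysis we may replace $u$ by its upper bound $n^{-2\beta-4}/C$.

Take $\delta=1$ and $\varepsilon=tn^{-\beta}/2$, so that $\Lambda=O(\log n)$. Proceed as in Theorem 9, but let $w$ be twice the vector $a$ that results from the constant input $\|x\|_\infty(1,\dots,1)^\top$. The rows of $\mathcal B^{(t)}$ sum to $1$, and its columns sum to at most $1/t$. By (11), the error is at most $\varepsilon\|A\|_\infty\|x\|_\infty\le n^{-\beta}\|x\|_\infty$. It remains to perform step 4 of Algorithm 1 in $O(n)$ operations.

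*Small tiles.* In row $i$ of $(\tau_{ij})$, consider the ratio of the term of offset $k+1$ to the term of offset $k$. Up to a factor $1+O(nu)$, it equals
$$\frac{(i-k)(1-t)}{(k+1)t}\quad\text{for }\mathcal B^{(t)},\qquad\frac{(n-i+k)(1-t)}{k+1}\quad\text{for its transpose}.$$
If $n^{3/4}\le i\le n-n^{3/4}$ and $k\le\sqrt n$, this ratio exceeds $2$. Hence $i-\varphi(i)>\sqrt n$, and all staircase points in these rows have offset greater than $\sqrt n$. Since $s=2i_s-\kappa_s$, only $O(n^{3/4})$ antidiagonals have $\kappa_s\le\sqrt n$.

Suppose a kept tile has side $q\le n^{1/5}$. By (6) and (7), every antidiagonal that meets it has
$$\kappa_s\le4n^{2/5}+(K+1)n^{1/5}\le\sqrt n.$$
By Lemma 5, the sides of such tiles sum to $O(n^{3/4})$, so they cost $O(n^{3/4}\log n)$ in all. They include all kept diagonal tiles.

*Large tiles.* In every other kept tile, $N>n^{1/5}$ and $M=O(\log n)$. We replace the transforms in Lemma 6 by Taylor expansions, a device used for nonuniform Fourier transforms in [3].

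Let $H$ be the power of two with $\sqrt N/2<H\le\sqrt N$. Write $r=Hr_1+r_2$ with $0\le r_2<H$. For $|m|\le M/2$,
$$|2\pi mr_2/N|\le\pi M/\sqrt N\le n^{-1/20}.$$
The first $R=\lceil20(2\beta+5)\rceil$ Taylor terms thus approximate $\omega^{-mr_2}$ with error at most $n^{-2\beta-5}\le u$. Up to an error $u\|v\|_1$,
$$\tilde v_m=\sum_{r_1}\omega^{-mHr_1}\sum_{\nu<R}\frac{(-2\pi\sqrt{-1}\,mH/N)^\nu}{\nu!}\sum_{r_2}\Bigl(\frac{r_2}H\Bigr)^\nu v_{Hr_1+r_2}.$$
The innermost sums do not depend on $m$ and cost $O(RN)$ in total. The remaining sums cost $O(RM\sqrt N)=O(N)$. The transposed arrangement performs the synthesis at the same cost. The constant $\pi$ is computed once, to accuracy $O(u)$, in $O(\log n)$ operations.

The weights of the paths joining a given input to a given output now have absolute values summing to at most $e$. The error bound in Lemma 6 therefore persists, with a larger constant. Each large tile costs $O(q)$, and Lemma 5 completes the proof. ∎

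Writing the output takes $n$ steps, so this bound is optimal up to a constant.

## 5. Bézier Curve Subdivision and Other Applications

Let a Bézier curve in $\mathbb R^d$ have $n$ control points, stored as the rows of a matrix $Z$. The control points of its restriction to $[0,t]$ are the rows of $\mathcal B^{(t)}Z$. De Casteljau's algorithm computes them in $O(dn^2)$ operations.

Apply Corollary 10 to each column of $Z$, generating the diagonal factors of $\mathcal B^{(t)}$ in the extended precision. This gives entrywise error at most $3\cdot2^{-p}\,\mathcal B^{(t)}|Z|$ in $O(dn\log\min\{n,p\})$ word operations, uniformly in $t$. For fixed $t$ and inverse polynomial normwise accuracy, Theorem 12 gives $O(dn)$ operations.

The Taylor shift $f(z)\mapsto f(z+\xi)$, for real $\xi\ne0$, acts on coefficients by the matrix
$$\operatorname{diag}(\xi^{-k})\,P^\top\operatorname{diag}(\xi^k).$$
Theorem 9 therefore computes its $j$th coefficient with error at most $\varepsilon\sum_i\binom ij|\xi|^{i-j}|f_i|$.

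Finally, each of $PP^\top$, $QQ^\top$ and their inverses is a product $A_1A_2$ of two matrices of Pascal type with $|A_1||A_2|=|A_1A_2|$. Two applications of Theorem 9 give error at most $3\varepsilon|A_1A_2||x|$. Here, as for the triangular matrices, the bound for an inverse concerns multiplication by that inverse. It is not a bound on the residual of a linear system.

## 6. Conclusion

We have shown that matrices of Pascal type can be applied with componentwise backward stability in $O(n\log n)$ operations at every precision $p\ge\log_2n$, using a constant number of words per intermediate value. When $p=O(\log n)$, the cost is $O(n\log\log n)$. For the normalized Pascal matrix, inverse polynomial normwise accuracy takes linear time. We have not optimized the constants or implemented the algorithms.

Two questions remain:

- Is there an exact linear algorithm, with no comparisons, that applies $Q$ in $O(n\log n)$ operations with error $n^{O(1)}u\|x\|_\infty$ for every $u$?
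- Can the componentwise bound be attained in linear time when $p=O(\log n)$?
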